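# Partitioning Structure Learning in Polynomial Time for Segmented Linear Regression Trees with Separated Slopes and Independent Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of a regression tree with $L$ linear leaves when each of $p$ variables may serve both as a regressor and as a split variable. Without restrictions, the problem contains decision tree learning, for which no polynomial-time algorithm is known. We show that pairwise separation of the leaf slopes removes this obstacle. We assume independent regressors with unknown densities bounded above and below, bounded coefficients, segment-wise sub-Gaussian errors, and a minimal spacing between distinct split levels of the same variable. If every leaf has probability at least $w$, then the number of segments and the split variables are recovered exactly, and the levels and coefficients to accuracy $\eta$, with samples and time polynomial in $p$, $1/w$ and $1/\eta$. For balanced trees the cost is polynomial in $p$ and $L$ jointly. No marginal signal, linear independence or genericity is required. The degree of the polynomial depends on the separation and the other fixed constants, and we prove that statistical query algorithms cannot avoid a dependence on the separation.

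## 1 Introduction

A segmented linear regression (SLR) model divides the feature space into rectangles and has a linear regression on each. Zheng and Chen [1] posed the problem of learning this partition with no prior information on the split variables, the split levels or the number of segments. They select splits by the conditional Kendall's $\tau$ between the regressors and the least squares residuals. The question behind their work is whether the mere fact that the segments have different regressions makes the partition efficiently learnable.

We answer this question for independent regressors, allowing both the dimension and the number of segments to grow. Under Assumptions 2.1–2.4 below, which require separated slopes and spaced split levels, the partition is recovered in polynomial time (Theorem 2.1). The slopes may be linearly dependent and far more numerous than the variables. They may also be arranged so that the criterion of [1] vanishes identically.

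**Test Polynomials** The slopes on the two sides of a boundary may agree in their moments up to order about $\log L$, and there are too many moments of that order to enumerate. We learn a space of polynomial dimension that contains the informative ones. The moments of the slopes cannot be estimated directly, because the unknown boundaries bias their usual estimators. Our main tool is an inequality that bounds them by observable quantities.

**Split Selection Algorithm** The learned polynomials define a criterion that is large at every genuine split and small away from the splits. One scan at the root node finds all the split variables and levels, including those of the deepest nodes.

**Tree Assembly Algorithm** Once the levels are located, the number of segments meeting a node is the rank of an estimable matrix. Choosing splits for which the rank is additive gives exactly $L$ leaves, without pruning.

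The polynomial has a large degree, so the result concerns tractability rather than a practical implementation.

### 1.1 Related Work

The classical theory of SLR takes the split variable as known [2, 3]. Diakonikolas, Li and Voloshinov [4] gave a fast algorithm when the split variables lie in a known set of constant size. They observed that removing this restriction would yield a polynomial-time learner for decision trees. For that problem, the standard bound from random examples is $p^{O(\log L)}$ [5], and parities give a matching statistical query lower bound [6]. Positive results for greedy trees rely on marginal signal conditions [7, 8], and Kalai and Teng [9] randomly perturb the design. Our theorem uses neither.

SLR is also related to mixtures of linear regressions. Liu and Li [10] introduced implicit moment estimation for Gaussian mixtures. Diakonikolas and Kane [11] and Cao, Qi and Wang [12] used it to learn regression mixtures in polynomial time. These two results assume Gaussian regressors and labels independent of the regressors, whereas in SLR the label is a function of the regressors. Guarantees for mixtures of experts [13, 14] concern other gates and impose rank conditions on the parameters or well-separated covariate clusters.

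From [10, 11] we take the idea of discarding a polynomial when its mean square over the components is small. Our coordinate-by-coordinate compression follows tensor trains [15] and matrix product state tomography [16], and its dimension is bounded by a Parseval argument as in [17]. The proof of Lemma 2.1 uses Helstrom's link between distinguishability and the trace norm [18]. Squared tensor coordinates are also used to decode slopes in [12]. To our knowledge, Lemmas 2.1 and 2.2, which handle bounded regressors and unknown boundaries, are new.

## 2 Segmented Linear Regression Models

This section states the main theorem and the three lemmas behind the algorithms of Section 3. All proofs are in the supplements.

### 2.1 Framework

We observe independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$, where
$$Y=\sum_{l=1}^L(\alpha_l+X'\beta_l)\,\mathbb 1(X\in D_l)+\varepsilon. \tag{1}$$
The rectangles $D_l$ are the leaves of a binary tree with axis-aligned splits. Let $\mathcal S$ be the set of its split variable and level pairs $(j,a)$. The levels of $X_k$ cut $[0,1]$ into *elementary intervals*. Fix constants $c,\delta,\Delta\in(0,1]$ and $B\ge1$.

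**Assumption 2.1** The coordinates of $X$ are independent, and the law $\mu_k$ of $X_k$ has a density with values in $[c,1/c]$. We write $\mu=\otimes_k\mu_k$.

**Assumption 2.2** $\|\beta_l\|_2\le B$ and $|\alpha_l+\beta_l'\mathrm EX|\le B$. The conditional law of $\varepsilon$ given $X$ depends only on the segment containing $X$, and $\mathrm E(e^{t\varepsilon}\mid X)\le e^{B^2t^2/2}$ for all real $t$.

**Assumption 2.3** Every elementary interval has length at least $\delta$, and $\mu(D_l)\ge w$ for all $l$, where $w\le1/3$.

**Assumption 2.4** $\|\beta_l-\beta_{l'}\|_2\ge\Delta$ for $l\ne l'$.

The learner knows only $c,\delta,\Delta,B$ and $w$. Note that $L\le1/w$. Throughout, $C,C_0,C_1$ and $N_1$ depend only on $(c,\delta,\Delta,B)$. We count operations on real numbers, with a symmetric eigendecomposition having polynomial cost.

**Theorem 2.1** *Under Assumptions 2.1–2.4, for any $\eta,\gamma\in(0,1/2)$, there is an algorithm using at most $\{p/(w\eta\gamma)\}^C$ observations and operations with the following guarantee. With probability at least $1-\gamma$, it returns a tree with exactly $L$ leaves, which can be numbered so that*

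*(i) $\hat D_l$ is defined by the same inequalities as $D_l$, with each level changed by at most $\eta$;*

*(ii) $|\hat\alpha_l-\alpha_l|+\|\hat\beta_l-\beta_l\|_2\le\eta$.*

Below, "polynomial" refers to a bound of this form. We treat the $\mu_k$ as known until Section 3.4.

### 2.2 Statistical Analysis of Criterion Functions

For a multi-index $\kappa$, write $|\kappa|=\sum_k\kappa_k$, $\kappa!=\prod_k\kappa_k!$ and $\beta^\kappa=\prod_k\beta_k^{\kappa_k}$. Define
$$\Phi(\beta)=\big(\lambda^{|\kappa|}\beta^\kappa/\kappa!\big)_{\kappa\in\{0,\dots,N\}^p}.$$
Let $P_j$ be the projection onto the coordinates with $\kappa_j\le N_1$. The first lemma says that separated slopes cannot cancel each other.

**Lemma 2.1** *Under Assumptions 2.2–2.4, there are a constant $N_1$ and parameters $1\le\lambda\le C\sqrt{\log(1/w)}$ and $N\le C\log(1/w)$ such that, for every $j$ and every $\nu\in\mathbb R^L$,*
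$$\Big\|P_j\sum_l\nu_l\Phi(\beta_l)\Big\|\ge\frac{\sqrt w}{2}\|\nu\|_1.$$

We also have $\|\Phi(\beta_l)\|\le Z:=e^{\lambda^2B^2/2}\le w^{-C}$.

Next we construct the statistics. Fix a coordinate $k$ and an interval $I\subset[0,1]$. Let $\pi_{I,d}$ be the monic orthogonal polynomial of degree $d$ for $\mu_k$ restricted to $I$, and put
$$e_{I,d}=\mathbb 1_I\,\pi_{I,d}\Big/\int_I\pi_{I,d}^2\,d\mu_k,\qquad e_{k,d}=e_{[0,1],d}.$$
Divide $[0,1]$ into $m_0=\lceil2/\delta\rceil$ equal bins $b$, so that every elementary interval contains a bin. With $\theta=1/(14m_0)$, define the centered local functions
$$\chi_{b,i}=\theta^i\{e_{b,i}-\mathbb 1(i=0)\},\qquad 0\le i\le2pN.$$

For $0\le d\le2N$, let $u_{k,d}(x)$ be a vector whose coordinates are indexed by a symbol $\varnothing$ and by triples $(d',b,i)$ with $1\le d'\le 2N$. Its coordinate $\varnothing$ is $e_{k,d}(x)$. If $d\ge1$, its coordinate $(d,b,i)$ is $\chi_{b,i}(x)$. All other coordinates are zero. For a constant $C_0\ge1$,
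$$\mathrm E\|u_{k,d}\|^2\le C_0^{2d},\qquad \mathrm Eu_{k,d}=0\ \ (d\ge1),\qquad \mathrm E\langle u_{k,d},u_{k,d'}\rangle=0\ \ (d\ne d'). \tag{2}$$

Let $u_\kappa(x)=\otimes_ku_{k,\kappa_k}(x_k)$ and $C_1=8\sqrt{m_0}\,C_0/\theta$. Consider a polynomial $T(\beta)=\sum_\kappa t_\kappa\beta^\kappa/\kappa!$ of degree at most $2N$ in each variable. Define its norm and its vector statistic by
$$\|T\|^2=\sum_\kappa\frac{t_\kappa^2}{(2\lambda)^{2|\kappa|}},\qquad U_T(x,y)=\bigoplus_{r\ge0}\frac{(C_1y)^r}{r!}\sum_{|\kappa|=r}t_\kappa u_\kappa(x). \tag{3}$$

If the labels were independent of $X$, the $\varnothing$ coordinates alone would estimate the moments of the slopes. The other coordinates control the bias caused by the boundaries, without knowledge of their positions.

**Lemma 2.2** *Under Assumptions 2.1–2.3, with $\Gamma=2w^{-(1+1/(c\delta))/2}$, every such $T$ satisfies*
$$\Big|\sum_l\mu(D_l)T(\beta_l)\Big|\le\Gamma\,\|\mathrm EU_T\|.$$

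For $v\in(\mathbb R^{N+1})^{\otimes k}$, let $T_v(\beta)=\langle v,\Phi_k(\beta)\rangle$, where $\Phi_k$ is $\Phi$ formed from the first $k$ variables. A bar denotes the average over $n$ observations.

**Lemma 2.3** *Under Assumptions 2.1–2.3, there is a known $H$ with $1\le H\le w^{-C}$ such that*

*(i) $\mathrm E\|\bar U_T-\mathrm EU_T\|\le3Hn^{-1/4}\|T\|$;*

*(ii) for any orthonormal $v_1,\dots,v_m$, we have $\|T_{v_i}T_{v_{i'}}\|\le1$ and $\sum_{i,i'}\|\mathrm EU_{T_{v_i}T_{v_{i'}}}\|^2\le H^2$.*

## 3 Partitioning Structure Learning

We first learn the test polynomials, then locate the splits, and finally assemble the tree. Assumptions 2.1–2.4 are in force, and each step uses fresh observations. The vectors above have exponentially many coordinates, but only their inner products are needed. Supplement B.1 computes these in polynomial time.

### 3.1 Test Polynomials by Recursive Compression

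Put $\zeta=w^3/(32Z)$ and $\tau=w\zeta^2/(2\Gamma p^2Z^2)$.

**Algorithm 1** Start from $W_0=\mathbb R$. For $k=1,\dots,p$:

1. Form the product orthonormal basis $v_1,\dots,v_m$ of $V=W_{k-1}\otimes\mathbb R^{N+1}$.
2. Form the linear map $\hat A:v\mapsto(\bar U_{T_vT_{v_i}})_{i\le m}$ on $V$.
3. Let $W_k$ be the span of its right singular vectors with singular value above $\tau$.

Return $W=W_p$ with its orthonormal basis.

**Proposition 3.1** *With a polynomial sample size and probability at least $1-\gamma$, we have $\dim W_k\le4H^2/\tau^2$ for all $k$, and $\operatorname{dist}(\Phi(\beta_l),W)\le\zeta$ for all $l$.*

### 3.2 Split Selection at the Root Node

For each basis vector $v$ of $W$ and each $d\le N_1$, take the part $T$ of $T_v$ consisting of the terms with $\kappa_j=d$. Let $\mathcal T_j$ be the collection of these polynomials. Define $U_T^I$ as in (3), with the factor $u_{j,d}(x_j)$ replaced by the scalar $e_{I,d}(x_j)$. For a bandwidth $\xi$, the criterion function is
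$$\mathcal C(j,a)=\max_{T\in\mathcal T_j}\big\|\bar U_T^{[a+\xi,\,a+2\xi]}-\bar U_T^{[a-2\xi,\,a-\xi]}\big\|.$$
Put $\rho=w^3/\{64Z\Gamma(N_1+1)\sqrt{\dim W}\}$.

**Algorithm 2** For each $j$, flag the points $a\in\xi\mathbb Z\cap[2\xi,1-2\xi]$ with $\mathcal C(j,a)>2\rho$. Group flagged points at distance at most $4\xi$. Return the set $\hat{\mathcal S}$ containing one pair $(j,\hat a)$ from each group.

**Theorem 3.1** *Suppose $W$ satisfies the conclusions of Proposition 3.1. There is an inverse-polynomial $\xi_0$ such that, for $\xi\le\xi_0$ and a sample size polynomial also in $1/\xi$, the following holds with probability at least $1-\gamma$. The set $\hat{\mathcal S}$ consists of exactly one pair $(j,\hat a)$ with $|\hat a-a|\le2\xi$ for each $(j,a)\in\mathcal S$.*

### 3.3 Tree Assembly by Recursive Partitioning

Let $\tilde e_{k,d}=\sum_J\mu_k(J)e_{J,d}$, where $J$ runs over the elementary intervals determined by $\hat{\mathcal S}$. Define
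$$\tilde U_T(x,y)=\sum_\kappa t_\kappa\frac{y^{|\kappa|}}{|\kappa|!}\prod_k\tilde e_{k,\kappa_k}(x_k).$$
For a rectangle $R$, let $\hat M_R$ be the matrix of sample averages of $\mathbb 1(X\in R)\tilde U_{T_vT_{v'}}$, with $v,v'$ running over the basis of $W$. Let $\hat L(R)$ be the number of its eigenvalues above $c\delta w^2/128$.

**Algorithm 3** Start at $R=[0,1]^p$. If $\hat L(R)=1$, declare $R$ a leaf. Otherwise choose a split in $\hat{\mathcal S}$ whose children $R_1,R_2$ satisfy
$$\hat L(R_1)\ge1,\qquad\hat L(R_2)\ge1,\qquad\hat L(R_1)+\hat L(R_2)=\hat L(R),$$
and recurse on both children.

**Proposition 3.2** *Suppose the conclusions of Proposition 3.1 and Theorem 3.1 hold for a sufficiently small inverse-polynomial $\xi$. With a polynomial sample size and probability at least $1-2\gamma$, Algorithm 3 returns exactly the rectangles $\hat D_l$ obtained from the $D_l$ by replacing each level $a$ by $\hat a$.*

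### 3.4 Leaf Modeling and Unknown Designs

The coefficients are estimated from sample means and covariances within each leaf. Unknown marginal laws are handled by jittering $X$ within a fine grid and adding Gaussian noise to $Y$. The resulting data are close in total variation to data from model (1) with a known histogram design. Supplement B.5 gives the details and completes the proof of Theorem 2.1.

## 4 Examples and Lower Bounds

The first example shows why the criterion must go beyond associations between the residuals and single regressors. Write $z_k=x_k-1/2$ and $s_k=\operatorname{sgn}(z_k)$.

**Proposition 4.1** *Let $X$ be uniform on $[0,1]^p$ with $p\ge7$, let $\varepsilon\sim N(0,1)$ be independent of $X$, and let the regression function be*
$$s_1s_2z_4+s_2s_3z_5+s_1s_2s_3z_6.$$
*This model has eight segments with pairwise separated slopes. At the root, the population Kendall's $\tau$ between the least squares residual and any $X_k$ is zero on both sides of every split.*

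Thus the population criterion of [1] is identically zero here. Its identification lemma [1, Lemma 2.1] is meant to cover independent symmetric regressors, so it needs a further condition.

The second result concerns the exponent in Theorem 2.1. A statistical query of tolerance $t$ returns $\mathrm E\phi(X,Y)$ up to an adversarial error $t$, for a chosen function with $|\phi|\le1$.

**Proposition 4.2** *For every $A>0$ there is $\Delta>0$ with the following property. For all large $q$, with $L=2^q$ and $p=L+8q$, there is a finite family of models satisfying Assumptions 2.1–2.4 with $c=B=1$, $\delta=1/2$ and $w=1/L$. Any algorithm making $L^A$ queries of tolerance $L^{-A}$ finds the split variables of a uniformly chosen member with probability $o(1)$.*

For these algorithms, Assumption 2.4 cannot be dropped, and the exponent must diverge as $\Delta\to0$.

## 5 Conclusion

With independent regressors, spaced levels and the stated boundedness conditions, separated slopes make a segmented linear regression tree recoverable in time polynomial in the dimension and the inverse leaf probability. All splits are visible at the root through suitable high-order statistics, and those statistics can be found efficiently. Dependent regressors, and distinct levels of one variable that lie arbitrarily close together, remain open.

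## References

[1] X. Zheng and S. X. Chen. Partitioning structure learning for segmented linear regression trees. *NeurIPS*, 2019.

[2] J. Liu, S. Wu and J. V. Zidek. On segmented multivariate regression. *Statistica Sinica*, 1997.

[3] J. Bai and P. Perron. Estimating and testing linear models with multiple structural changes. *Econometrica*, 1998.

[4] I. Diakonikolas, J. Li and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

[5] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[7] C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 2022.

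[8] Y. S. Tan, J. M. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[9] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

[10] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[11] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.

[12] Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[13] A. Makkuva, S. Oh, S. Kannan and P. Viswanath. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. arXiv:1802.07417.

[14] A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.

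[15] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.

[16] M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.

[17] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

[18] C. W. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.

# Supplementary Materials

## A Supplements for Section 2

### A.1 Preliminaries

We use three facts about orthogonal polynomials.

**(O1)** $\int x^ie_{I,d}\,d\mu_k=\mathbb 1(i=d)$ for $i\le d$.

**(O2)** $|\pi_{I,d}|\le1$ on $[0,1]$, and $\int e_{I,d}^2\,d\mu_k\le c^{-1}49^d|I|^{-2d-1}$.

**(O3)** For a vector-valued polynomial $f$, the integral $\int fe_{I,d}\,d\mu_k$ is an average of $f^{(d)}/d!$ under a probability measure on $I$.

Fact (O1) is orthogonality. The first bound in (O2) holds because the zeros $x_1,\dots,x_d$ of $\pi_{I,d}$ lie in $I$. The second holds because a monic polynomial of degree $d$ has squared Lebesgue norm at least $|I|^{2d+1}/\{(2d+1)\binom{2d}d^2\}$ on $I$, the Legendre value.

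For (O3), subtract from $f$ its interpolant at these zeros. The integral becomes the average of the divided difference $f[x_1,\dots,x_d,x]$ with weight $\pi_{I,d}^2\,d\mu_k$ on $I$. By the Hermite–Genocchi formula, this divided difference is itself an average of $f^{(d)}/d!$.

Fact (O2) gives $\mathrm E\chi_{b,i}^2\le c^{-1}m_04^{-i}$, and (2) follows.

Let $F_r(x)=\mathrm E(Y^r\mid X=x)/r!$. By Assumption 2.2, $F_r$ agrees on $D_l$ with a polynomial $q_{l,r}$ of degree at most $r$. Writing $[x^\kappa]q$ for a coefficient of $q$, we have
$$[x^\kappa]q_{l,r}=\beta_l^\kappa/\kappa!\quad(|\kappa|=r),\qquad\partial_jq_{l,r}=\beta_{lj}\,q_{l,r-1}, \tag{4}$$
where $q_{l,r}=0$ for $r<0$.

### A.2 Proof of Lemma 2.1

We embed the slopes as vectors that one orthonormal basis can tell apart, and then deduce a trace norm bound. Fix $j$, and put $s=\log(1/w)\ge1$ and $K=\lceil384B^2/\Delta^2\rceil$. Let $\sigma_j=16/\Delta$, and let $\sigma_k=16\sqrt s/\Delta$ for $k\ne j$. Let $J_k$ be the least integer with $4^{J_k}\ge K\sigma_k^2B^2$.

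*Step 1: an auxiliary experiment.* A *digit* of amplitude $t>0$ on coordinate $k$ is the vector $(1,y)$ with $y=t\beta_k$. Its squared coordinates in an orthonormal basis of $\mathbb R^2$, divided by $1+y^2$, define a random outcome.

- The standard basis gives a Bernoulli outcome with mean $h(y)=y^2/(1+y^2)$.
- The basis $(1,\pm1)/\sqrt2$ gives a sign with mean $2y/(1+y^2)$.

On coordinate $k$, take one sign digit of amplitude $\sigma_k$, with outcome $S_k$. For each $0\le i<J_k$, take also $K(i+1)^2$ pairs, each consisting of a Bernoulli digit of amplitude $2^{-i}\sigma_k$ and a sign digit of amplitude $2^{-i-1}\sigma_k$. Let $A_{ki}$ be the average over these pairs of the product of the two outcomes.

Let $\Psi(\beta)$ be the tensor product of all the digits, so that $\|\Psi(\beta)\|\ge1$. Let $\{b_z\}$ be the product of the chosen bases. Under the law
$$\mathrm P_\beta(z)=\langle b_z,\Psi(\beta)\rangle^2/\|\Psi(\beta)\|^2,$$
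all outcomes are independent.

*Step 2: decoding.* Define
$$\tilde\beta_k=\sigma_k^{-1}\Big(\frac{S_k}2+\frac34\sum_{i<J_k}2^iA_{ki}\Big).$$
Write $x=\sigma_k\beta_k$ and $h_i=h(2^{-i}x)$. Then $\mathrm ES_k/2=x(1-h_0)$, and
$$\tfrac34\,2^i\,\mathrm EA_{ki}=\frac{3xh_i}{4(1+4^{-i-1}x^2)}=x(h_i-h_{i+1}).$$
Hence $\mathrm E\tilde\beta_k=\beta_k(1-h_{J_k})$, where $h_{J_k}\le1/K$.

Decompose $\tilde\beta-\beta=\omega+\omega'$, with $\omega_k=(S_k-\mathrm ES_k)/(2\sigma_k)$. Since $4^ih_i\le x^2$,
$$\mathrm E\|\omega'\|^2\le\sum_k\beta_k^2\Big(\sum_{i\ge0}\frac1{K(i+1)^2}+\frac1{K^2}\Big)\le\frac{3B^2}K.$$
So $\|\omega'\|<\Delta/4$ with probability at least $7/8$. Also $|\omega_j|\le\Delta/16$. For a unit vector $a$, Hoeffding's inequality gives
$$\mathrm P\Big(\sum_{k\ne j}a_k\omega_k\ge\Delta/8\Big)\le e^{-8s}.$$

Take $\beta=\beta_l$, and apply this bound to the at most $e^s$ directions from $\beta_l$ to the other slopes. With probability at least $3/4$, the component of $\tilde\beta-\beta_l$ in each of these directions is below $\Delta/2$. On that event, the index $\hat l(z)$ of the slope nearest to $\tilde\beta$ equals $l$.

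*Step 3: the trace norm.* Put
$$M=\sum_l\nu_l\Psi(\beta_l)\Psi(\beta_l)',\qquad E=\sum_z\operatorname{sgn}(\nu_{\hat l(z)})\,b_zb_z'.$$
Then $\|E\|_{\rm op}\le1$, and Step 2 gives $\operatorname{tr}(EM)\ge\|\nu\|_1/2$. Since $M$ has rank at most $1/w$, it follows that $\|M\|_F\ge\sqrt w\,\|\nu\|_1/2$.

The entries of $M$ are indexed by subsets of two copies of the digits. On coordinate $k$, the amplitudes in the two copies form a list $t^{(k)}$ with sum at most $2\sigma_k(1+18K)$. This is at most
$$\lambda:=32(1+18K)\sqrt s/\Delta.$$
The list has length at most $2(1+2KJ_k^3)$. This length is bounded by a constant $N_1$ for $k=j$, and by some $N\le Cs$ for all $k$.

Let $E_d$ be the elementary symmetric polynomial of degree $d$. Squaring the lists entrywise,
$$\|M\|_F^2=\sum_\kappa\Big(\sum_l\nu_l\beta_l^\kappa\Big)^2\prod_kE_{\kappa_k}\big((t^{(k)})^2\big).$$
Now $E_d(t^2)\le E_d(t)^2\le(\lambda^d/d!)^2$, and $E_d$ vanishes when $d$ exceeds the length of the list. Therefore $\|M\|_F\le\|P_j\sum_l\nu_l\Phi(\beta_l)\|$. ∎

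### A.3 Proof of Lemma 2.2

Let $\mathcal F$ be the family of sets $A\subset\{1,\dots,p\}$ such that some $D_l$ restricts every coordinate in $A$. Each restricted coordinate multiplies the mass of $D_l$ by at most $1-c\delta$. So a leaf restricts at most $\log(1/w)/(c\delta)$ coordinates, which gives $2\sqrt{|\mathcal F|}\le\Gamma$.

We prove a more general inequality. Let $G=\sum_l\mathbb 1_{D_l}q_l$, where the $q_l$ are arbitrary polynomials of degree at most $r\le2pN$. Then
$$\Big|\sum_l\mu(D_l)\sum_{|\kappa|=r}t_\kappa[x^\kappa]q_l\Big|\le\frac\Gamma2\Big(\frac{C_1}2\Big)^r\|y\|,\qquad y:=\mathrm E\Big(G\sum_{|\kappa|=r}t_\kappa u_\kappa\Big). \tag{5}$$
The proof does not use disjointness of the rectangles. Thus (5) also holds in the variables other than $x_j$, with the $D_l$ replaced by their projections.

*Step 1: an ideal functional.* Let $f$ be a function of $x_k$ that agrees with a polynomial $f_J$ on each elementary interval $J$. Define
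$$\mathsf O_df=\int fe_{k,d}\,d\mu_k,\qquad\mathsf I_0=\mathsf O_0,\qquad\mathsf I_df=\sum_J\mu_k(J)\int_0^1f_J\,e_{k,d}\,d\mu_k\quad(d\ge1).$$
Let $|\kappa|=r$, and apply $\otimes_k\mathsf I_{\kappa_k}$ to $\mathbb 1_{D_l}x^\iota$ with $|\iota|\le r$. By (O1), the result vanishes unless $\iota_k\ge\kappa_k$ for all $k$. That forces $\iota=\kappa$, in which case the result is $\mu(D_l)$. So the sum on the left of (5) equals
$$\sum_{|\kappa|=r}t_\kappa\big(\otimes_k\mathsf I_{\kappa_k}\big)G.$$

*Step 2: few corrections are nonzero.* Put $\mathsf Q_d=\mathsf I_d-\mathsf O_d$ and expand:
$$\otimes_k\mathsf I_{\kappa_k}=\sum_{A\subset\operatorname{supp}\kappa}\big(\otimes_{k\in A}\mathsf Q_{\kappa_k}\big)\otimes\big(\otimes_{k\notin A}\mathsf O_{\kappa_k}\big).$$
The functional $\mathsf Q_d$ vanishes on polynomials. If $A\notin\mathcal F$, then each $\mathbb 1_{D_l}q_l$ is a polynomial in some coordinate of $A$. Hence only the sets $A\in\mathcal F$ contribute.

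*Step 3: each correction is a combination of coordinates of $y$.* Choose a bin $b(J)\subset J$ for each elementary interval. Then
$$f_J=\sum_i\Big(\int fe_{b(J),i}\,d\mu_k\Big)\pi_{b(J),i}.$$
Apply this expansion to $f-\mathrm Ef$. Since $\mathsf Q_d1=0$, we obtain
$$\mathsf Q_df=\sum_{J,i}g_{d,J,i}\,\theta^{-i}\int f\chi_{b(J),i}\,d\mu_k,\qquad g_{d,J,i}=\int\{\mu_k(J)-\mathbb 1_J\}\pi_{b(J),i}\,e_{k,d}\,d\mu_k.$$
By (O2) and (2), $|g_{d,J,i}|\le C_0^d$.

Substituting, the sum on the left of (5) becomes
$$\sum_{A\in\mathcal F}\ \sum_{(d_k,J_k,i_k)_{k\in A}}\Big(\prod_{k\in A}g_{d_k,J_k,i_k}\theta^{-i_k}\Big)\,y_{A,d,J,i}.$$
Here $y_{A,d,J,i}$ is the coordinate of $y$ with index $(d_k,b(J_k),i_k)$ for $k\in A$ and index $\varnothing$ elsewhere. Different terms use different coordinates of $y$.

In this sum $d_k\ge1$ and $\sum d_k\le r$, so $|A|\le r$. The coordinate also vanishes when $\sum i_k>r$. Indeed, each monomial of $q_l$ then has degree below $i_k$ in some $k\in A$. For that $k$, the function $\chi_{b(J_k),i_k}$ is supported on a bin where $\mathbb 1_{D_l}$ does not vary with $x_k$, and (O1) applies.

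Each $A$ therefore contributes at most $4^r\cdot4^r\cdot m_0^r$ terms, with coefficients bounded by $(C_0/\theta)^r$. The Cauchy–Schwarz inequality gives (5).

Finally take $G=F_r$ and use (4). The $r$-th block of $\mathrm EU_T$ is $C_1^ry$, so summing (5) over $r$ proves the lemma. ∎

### A.4 Proof of Lemma 2.3

Put $\Lambda=4\lambda C_0C_1$. Hoeffding's lemma and a sum over the leaves give, for $t\ge0$,
$$\mathrm E(e^{t|Y|}\mid X_j=x)\le4w^{-1}e^{2Bt+B^2t^2}.$$
Let $H^2$ be the right-hand side at $t=4\Lambda$. Then $H\le w^{-C}$.

(i) Since $(C_1|y|)^r/r!\le e^{\Lambda|y|}(4\lambda C_0)^{-r}$, the relations (2) give
$$\|U_T(x,y)\|\le e^{\Lambda|y|}S_T(x)\quad\text{for a function }S_T\text{ with }\mathrm ES_T^2\le\|T\|^2. \tag{6}$$
Split $U_T$ according to whether $e^{\Lambda|Y|}\le n^{1/4}$. The average of the first part has expected error at most $n^{-1/4}\|T\|$. The second part has expected norm at most
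$$n^{-1/4}\,\mathrm E(e^{2\Lambda|Y|}S_T)\le Hn^{-1/4}\|T\|,$$
and contributes at most twice this amount.

(ii) Consider the linear map taking $v\otimes v'$ to $T_vT_{v'}$. It sends a tensor $Q$ to the polynomial with coefficients
$$t_\kappa=\lambda^{|\kappa|}\sum_{\iota\le\kappa}\binom\kappa\iota Q_{\iota,\kappa-\iota}.$$
Since $\sum_\iota\binom\kappa\iota^2\le4^{|\kappa|}$, this map is a contraction. It remains to bound the Hilbert–Schmidt norm of $T\mapsto\mathrm EU_T$ by $H$.

By (2), for $f\in L^2(\mu_k)$,
$$\sum_d(2C_0)^{-2d}\|\mathrm E(fu_{k,d})\|^2\le(\mathrm Ef)^2+\operatorname{Var}(f)\sum_{d\ge1}4^{-d}\le\mathrm Ef^2.$$
A tensor product of contractions is a contraction, so
$$\sum_{|\kappa|=r}\|\mathrm E(F_ru_\kappa)\|^2\le(2C_0)^{2r}\,\mathrm EF_r^2.$$
Sum over the orthonormal basis $(2\lambda)^{|\kappa|}\beta^\kappa/\kappa!$. The squared Hilbert–Schmidt norm is at most $\sum_r\Lambda^{2r}\mathrm EF_r^2\le\mathrm Ee^{2\Lambda|Y|}\le H^2$. ∎

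## B Supplements for Section 3

### B.1 Computation

The basis of $W_k$ is stored through its coordinates in $W_{k-1}\otimes\mathbb R^{N+1}$. Hence the $\kappa$-th coordinate of a basis vector is an entry of a matrix product $A_1(\kappa_1)\cdots A_k(\kappa_k)$. The matrices have polynomial size by Proposition 3.1. The coefficients of $T_vT_{v'}$ have the same form, with matrices
$$B_k(d)=\lambda^d\sum_{i}\binom di A_k(i)\otimes A_k(d-i).$$
The polynomials in $\mathcal T_j$ also have this form.

Take two such polynomials, with matrices $B_k$ and $B_k^*$. The quantity
$$\sum_{|\kappa|=|\kappa^*|=r}t_\kappa t^*_{\kappa^*}\langle u_\kappa(x),u_{\kappa^*}(x^*)\rangle$$
is the coefficient of $(z_1z_2)^r$ in an entry of
$$\prod_k\ \sum_{d,d^*}z_1^dz_2^{d^*}\langle u_{k,d}(x_k),u_{k,d^*}(x_k^*)\rangle\,B_k(d)\otimes B_k^*(d^*).$$
This product can be computed in polynomial time. Summing over $r$ and over pairs of observations gives every inner product needed in Algorithms 1 and 2. A product with one formal variable evaluates $\tilde U_T$. The algorithms abort if a dimension or the number of nodes exceeds its bound.

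### B.2 Proof of Proposition 3.1

Consider step $k$, and let $A$ be the population version of $\hat A$. By Lemma 2.3(ii), $\|A\|_{\rm HS}\le H$. By induction, $m$ is polynomial. Lemma 2.3(i) and Markov's inequality then give $\|\hat A-A\|_{\rm HS}\le\tau$ with probability at least $1-\gamma/p$, for a polynomial sample size. On this event,
$$\dim W_k\le(H+\tau)^2/\tau^2\le4H^2/\tau^2.$$

Let $v\in V$ be a unit vector orthogonal to $W_k$. Then $\|Av\|\le2\tau$. Expanding one factor $T_v$ in the basis $v_i$ shows that $\|\mathrm EU_{T_v^2}\|\le\|Av\|$. Apply Lemma 2.2 to the nonnegative polynomial $T_v^2$. For every $l$,
$$w\langle v,\Phi_k(\beta_l)\rangle^2\le2\Gamma\tau.$$

Write $\Phi_k(\beta_l)=\Phi_{k-1}(\beta_l)\otimes\varphi_k$, where $\|\varphi_k\|\ge1$. The distance $\epsilon_k$ from $\Phi_k(\beta_l)$ to $W_k$ satisfies
$$\epsilon_k\le\epsilon_{k-1}\|\varphi_k\|+\sqrt{2\Gamma\tau/w},\qquad\epsilon_0=0.$$
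Since $\prod_k\|\varphi_k\|\le Z$, we get $\epsilon_p\le pZ\sqrt{2\Gamma\tau/w}=\zeta$. ∎

### B.3 Proof of Theorem 3.1

Fix $T\in\mathcal T_j$, whose terms have $\kappa_j=d$. Let a subscript $-j$ denote omission of coordinate $j$, and define
$$g(x)=\bigoplus_rC_1^r\,\mathrm E\Big\{F_r(x,X_{-j})\sum_{|\kappa|=r}t_\kappa u_{\kappa_{-j}}(X_{-j})\Big\}.$$
Then $\mathrm EU_T^I=\int ge_{I,d}\,d\mu_j$, and $g$ is a polynomial on each elementary interval of $X_j$.

*Step 1: smoothness between levels.* By (4), differentiating $d+1$ times replaces $F_r$ on $D_l$ by $\beta_{lj}^{d+1}F_{r-d-1}$. Moreover,
$$\frac{C_1^r|y|^{r-d-1}}{(r-d-1)!}\le\Lambda^{d+1}e^{\Lambda|y|}(4\lambda C_0)^{-r}.$$
Since $\|T\|\le1$, the argument for (6) and the conditional Cauchy–Schwarz inequality give
$$\|g^{(d+1)}(x)\|\le G_0:=(B\Lambda)^{N_1+1}H.$$

*Step 2: a jump at each genuine level.* Let $(j,a)\in\mathcal S$. Put $\vartheta_l=1$ if $a$ is the lower endpoint of $D_l$ in coordinate $j$, put $\vartheta_l=-1$ if it is the upper endpoint, and put $\vartheta_l=0$ otherwise. Let
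$$\nu_l=\vartheta_l\,\mu_{-j}(D_{l,-j}),\qquad\psi=\sum_l\nu_l\Phi(\beta_l).$$
Then $w\le\|\nu\|_1\le2$. Thus $\|\psi\|\le2Z$ and $\operatorname{dist}(\psi,W)\le2\zeta$.

Let $\Pi$ be the projection onto $W$. By Lemma 2.1,
$$2Z\|\Pi P_j\psi\|\ge\langle\Pi\psi,P_j\psi\rangle\ge\|P_j\psi\|^2-4\zeta Z\ge w^3/8.$$
So some basis vector $v$ of $W$ has $|\langle v,P_j\psi\rangle|\ge w^3/(16Z\sqrt{\dim W})$. Splitting this inner product according to $\kappa_j$, we find $T\in\mathcal T_j$ with
$$\Big|\sum_l\nu_lT(\beta_l)\Big|\ge4\Gamma\rho.$$

For this $T$, the jump of $g^{(d)}/d!$ at $a$ is given by the formula for $g$ with $F_r$ replaced by
$$\sum_l\mathbb 1_{D_{l,-j}}\ \vartheta_l\,\frac{\beta_{lj}^d}{d!}\,q_{l,r-d}(a,\cdot).$$
Leaves that cross $a$ contribute equally on both sides and cancel. Apply (5) in the variables other than $x_j$, with degree $r-d$, and sum over $r$. By (4), the jump has norm at least $|\sum_l\nu_lT(\beta_l)|/\Gamma\ge4\rho$.

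*Step 3: the scan.* Take $\xi_0=\min\{\delta/9,\ \rho/(12G_0)\}$. By (O3) and Steps 1 and 2, the population criterion at a grid point is

- at most $4\xi G_0\le\rho/2$, if no level of $X_j$ is within distance $2\xi$;
- at least $4\rho-6\xi G_0\ge7\rho/2$, if a level is within distance $\xi$.

The bound (6) holds for $U_T^I$ with $\mathrm ES_T^2\le\int e_{I,d}^2\,d\mu_j\le C\xi^{-2N_1-1}$. Since $N_1$ is a constant, a sample of size polynomial in $1/\xi$ and the other parameters estimates all criterion values within $\rho/2$, with probability at least $1-\gamma$.

On this event, every level has a flagged point nearby, and every flagged point is within $2\xi$ of a level. Since $\delta>8\xi$, the groups correspond exactly to the levels. ∎

### B.4 Proof of Proposition 3.2

Consider the *shifted model*, in which each $D_l$ is replaced by $\hat D_l$ while the coefficients and error laws are unchanged. The two models assign $X$ to different segments with probability at most $2\xi/(cw)$. For $\xi\le\min(\delta/8,\,cw^2/4)$, the shifted model has elementary intervals of length at least $\delta/2$ and leaf masses at least $w/2$. We first run Algorithm 3 on data from this model.

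Let $R$ have its faces at levels in $\hat{\mathcal S}$. On each product of elementary intervals, $F_r$ is a single polynomial. So (O1) and (4) give
$$\mathrm E\{\mathbb 1(X\in R)\tilde U_T\}=\sum_l\mu(\hat D_l\cap R)T(\beta_l).$$
Consequently,
$$\mathrm E\hat M_R=\sum_l\mu(\hat D_l\cap R)\,\{\Pi\Phi(\beta_l)\}\{\Pi\Phi(\beta_l)\}'.$$
By Lemma 2.1 and Proposition 3.1, $\|\sum_l\nu_l\Pi\Phi(\beta_l)\|\ge\sqrt w\,\|\nu\|_2/4$ for all $\nu$. Hence the rank of $\mathrm E\hat M_R$ is the number of leaves that meet $R$ in positive measure.

Suppose $R$ is a union of leaves, or a candidate child of such a rectangle. Each positive mass $\mu(\hat D_l\cap R)$ is then at least $c\delta w/4$. Each nonzero eigenvalue is therefore at least $c\delta w^2/64$.

The functions $\tilde e_{k,d}$ are orthogonal for different $d$. They satisfy $\tilde e_{k,0}=1$ and, by (O2), $\mathrm E\tilde e_{k,d}^2\le C^{2d}$. Thus $|\tilde U_T|\le e^{4\lambda C|y|}S(x)$ with $\mathrm ES^2\le4\|T\|^2$, and the proof of Lemma 2.3(i) applies. A fresh polynomial sample at each node makes all its rank estimates exact with probability at least $1-\gamma w/2$.

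The ranks of the two children add up to the rank of $R$ exactly when the split cuts no leaf. If $R$ is a union of at least two leaves, such a split with two nonempty sides exists: take the split at their lowest common ancestor in the true tree. By induction, every node is a union of leaves. The recursion ends with the $\hat D_l$ after fewer than $2/w$ nodes.

The total sample size $n_3$ of this stage does not depend on $\xi$. If $\xi\le cw\gamma/(2n_3)$, the samples from the true and shifted models can be coupled to coincide with probability at least $1-\gamma$. ∎

### B.5 Proof of Theorem 2.1

*Known design.* Propositions 3.1 and 3.2 and Theorem 3.1, with $\xi\le\eta/2$, give (i).

In the shifted model, the coordinates of $X$ are independent given $X\in\hat D_l$, with variances at least $c^2\delta^2/48$. Thus
$$\beta_{lk}=\frac{\operatorname{Cov}(X_k,Y\mid\hat D_l)}{\operatorname{Var}(X_k\mid\hat D_l)},\qquad\alpha_l=\mathrm E(Y-X'\beta_l\mid\hat D_l).$$
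By Chebyshev's inequality, the sample versions achieve (ii) with a polynomial sample size that does not depend on $\xi$. Including these observations in $n_3$ transfers the conclusion to the true model.

*Unknown design.* Let $n$ be the sample size that the algorithm above requires for the parameters $(c/2,\delta,\Delta,2B,w/2)$. Choose a grid of mesh $h$, where $1/h$ is an integer. Replace $X$ by a uniform point $X^*$ of its grid cube, and replace $Y$ by $Y^*=Y+N(0,1)$. Then $X^*$ has a product histogram law $\mu^*$.

From a separate sample, estimate all the marginal bin probabilities within relative error $h$. This succeeds with probability at least $1-\gamma$ for a sample size polynomial in $p/(h\gamma)$. Let $\hat\mu$ be the resulting product histogram law. Its total variation distance from $\mu^*$ is at most $ph$, and its moments on intervals can be computed exactly.

The points $X$ and $X^*$ lie in the same segment except with probability at most $h/(cw)$. When they do, their regression values differ by at most $B\sqrt p\,h$. Because of the added Gaussian noise, $(X^*,Y^*)$ is then within total variation distance
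$$h\{1/(cw)+B\sqrt p+p\}$$
of model (1) with design $\hat\mu$ and error $\varepsilon+N(0,1)$.

For a small inverse-polynomial $h$, this distance is at most $\gamma/n$, and the latter model satisfies the assumptions with parameters $(c/2,\delta,\Delta,2B,w/2)$. Run the known-design algorithm on the transformed data. The total failure probability is at most a constant multiple of $\gamma$, and rescaling $\gamma$ finishes the proof. ∎

## C Supplements for Section 4

### C.1 Proof of Proposition 4.1

The coefficients of $z_4,z_5,z_6$ run through all eight sign patterns. So they are independent fair signs, and the slopes are at distance at least 2 from each other. We claim that $Y$ is symmetric about zero given any pair $(X_j,X_k)$.

- If neither index is in $\{4,5,6\}$, this follows from the symmetry of $(z_4,z_5,z_6)$.
- If both are, it follows from the symmetry of the three coefficients.
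- If only $k$ is, the coefficient of $z_k$ is a product of at least two of $s_1,s_2,s_3$. It is therefore a fair sign given $(X_j,X_k)$. The remaining terms of $Y$ have a fixed symmetric law given $X_j,X_k$ and $s_1,s_2,s_3$.

Hence the population least squares fit is zero and the residual is $Y$. Replacing $Y$ by $-Y$ preserves the law of $(X_j,X_k,Y)$ and reverses the sign of each conditional Kendall's $\tau$. All of them therefore vanish. ∎

### C.2 Proof of Proposition 4.2

For $E\subset\{1,\dots,q\}$ and $s\in\{\pm1\}^q$, write $s^E=\prod_{i\in E}s_i$. Put $k=\lfloor c_0q\rfloor$ for a small absolute constant $c_0$. For large $q$, there are sets $E_1,\dots,E_{8q}$ such that:

(a) for $s\ne s'$, we have $s^{E_i}\ne s'^{E_i}$ for at least $2q$ indices $i$;

(b) the symmetric difference of any nonempty subfamily of at most $k$ sets has more than $k$ elements.

Indeed, independent uniform sets violate (a) with probability at most $2^qe^{-q}$, by Hoeffding's inequality. They violate (b) with probability at most $\binom{8q}{\le k}\binom q{\le k}2^{-q}$. Both bounds tend to zero.

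Let $X$ be uniform and let $\varepsilon\sim N(0,1)$ be independent of it. Let $\sigma$ be an ordered $q$-tuple of distinct indices among the last $L$ coordinates, and let $s$ be the vector of their signs. Take the regression function
$$m(x)=\Delta(8q)^{-1/2}\sum_{i\le8q}s^{E_i}z_i.$$
By (a), all the assumptions hold.

Let $Q$ be the product of the uniform law and $N(0,1)$. With $\mathrm{He}_r$ denoting the Hermite polynomials, the likelihood ratio of $(X,Y)$ with respect to $Q$ is
$$\sum_{r\ge0}\frac{m(x)^r\,\mathrm{He}_r(y)}{r!}=\sum_Es^ER_E(x_1,\dots,x_{8q},y),$$
where the functions $R_E$ do not depend on $\sigma$. By the sub-Gaussian moment bound, the $r$-th term has squared $L^2(Q)$ norm $\mathrm Em^{2r}/r!\le2(\Delta^2/2)^r$. Hence $\sum_E\|R_E\|^2\le4$.

By (b), only the terms with $r>k$ contribute to sets with $1\le|E|\le k$. That part of the likelihood ratio has norm at most $2\Delta^k$. This is at most $L^{-A}/2$ once $\Delta$ is small enough in terms of $A$.

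Now fix a query $\phi$ and a set $E$ with $|E|>k$. Different images of $E$ under $\sigma$ give orthogonal functions $s^ER_E$. For uniform $\sigma$, Bessel's inequality gives
$$\mathrm E_\sigma\langle\phi,s^ER_E\rangle^2\le\|R_E\|^2\Big/\binom Lk.$$
By the Cauchy–Schwarz and Markov inequalities, these sets together contribute more than $L^{-A}/2$ with probability at most $16L^{2A+1}/\binom Lk$.

Therefore, with probability $1-o(1)$, all $L^A$ queries may be answered by $\langle\phi,R_\varnothing\rangle$, which does not depend on $\sigma$. An output based on these answers names the correct variables with probability at most $1/\binom Lq$. ∎
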